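# Removing the Dual Box Constraints from Yamashita's Primal-Dual Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita's primal-dual interior point method searches on a merit function of the primal variables alone, and restricts the dual step by box constraints on the products $x_iz_i$. Safeguards of this kind are standard in the convergence theory of such methods. This paper shows that the box can be replaced by the plain fraction-to-the-boundary rule. Global convergence for nonconvex problems still holds under the original assumptions: a compact level set, bounded positive semidefinite Hessian approximations, and a penalty parameter that dominates the equality multipliers. Moreover, the products are far from the barrier parameter $\mu$ in only $O(1+\Delta/\mu+\log\kappa_0)$ iterations, where $\Delta$ is the initial merit gap and $\kappa_0$ is the largest factor by which an initial product differs from $\mu$. For convex quadratic programs with exact Hessians, the constant is independent of the data and the dimension. The box itself can be very costly: it forces $\Omega(\kappa_0)$ iterations on a family of five-variable linear programs with bounded $\Delta/\mu$. The convergence theorem and the upper bounds extend to semidefinite constraints.

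**Key words:** interior point method, primal-dual method, dual safeguard, global convergence, iteration complexity

## 1 Introduction

In this paper we ask whether the box constraints rule in Yamashita's method [17] is needed, and what it costs. That method chooses the primal step by Armijo's rule on a barrier penalty function. The bound multipliers $z$ do not occur in this function, but they shape the search direction through the matrix $X^{-1}Z$. To control this matrix, the dual step is cut so that no product $x_iz_i$ leaves a box around the barrier parameter $\mu$ or moves farther outside it.

Later methods use related devices. Conn, Gould, Orban and Toint [2] project the multipliers onto a box, IPOPT [15] resets them, and Hinder and Ye [9] restrict the dual step size. Recent analyses [4, 16] still require $z$ to stay within a bounded factor of $\mu X^{-1}e$. The established alternative is to put $z$ into the merit function, as in Forsgren and Gill [6] and, for semidefinite constraints, Yamashita, Yabe and Harada [18]. The textbook rule [12, Chapter 19] is simpler: it moves $z$ at most a fixed fraction of the way to the boundary.

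We show that this simple rule suffices, because the primal line search controls the products by itself. Let $\Delta$ be the initial gap in the merit function, and let $\kappa_0$ be the largest factor by which an initial product differs from $\mu$. We assume throughout that the penalty parameter dominates the equality multipliers. This is automatic for the penalized direction of [17] when its two penalty parameters are equal. The results are as follows.

- Under a descent condition and a curvature condition, all but $O(1+\Delta/\mu+\log\kappa_0)$ iterations have every product close to $\mu$ (Theorem 1).
- The convergence theorem of [17] holds without the box (Theorem 2).
- With separate step sizes, Lipschitz derivatives, bounded iterates, and bounded Hessian approximations that make the Newton matrices uniformly positive definite, nonconvex problems need $O(\varepsilon^{-2})$ iterations for approximate stationarity (Theorem 3).
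- For convex quadratic programs, with exact Hessians and an Armijo constant below $1/2$, the constants are independent of the data. A slightly stronger inner stopping test gives $O(n\log(1/\varepsilon))$ iterations plus a term for the starting point (Theorem 4).
- With the box, some linear programs with bounded $\Delta/\mu$ take $\Omega(\kappa_0)$ iterations. This also holds for the projected variant implemented in [17], from a specially tuned start (Theorem 5).

For linear programs, Gill, Murray, Ponceleón and Saunders [7] proved convergence of a barrier method with different primal and dual steps. The term $\Delta/\mu$ and the order $n\log(1/\varepsilon)$ are classical for the *primal* Newton method [3, 11], and the order $\varepsilon^{-2}$ is known for exact penalty methods [1]. For nonconvex constraints, Hinder and Ye [10] obtain $O(\mu^{-7/4})$ iterations by using second derivatives, and Hamad and Hinder [8] analyze a line search method for convex problems. Both of these methods recompute the multipliers from the primal point at each step. Our contribution is to obtain convergence and iteration bounds while the multipliers are carried along unsafeguarded, from any positive initial value. We know of no earlier result of this kind for nonconvex problems with a primal merit function. Filter methods are not covered, and our constants are too large to predict practical iteration counts.

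Section 2 states the method. Section 3 analyzes the products, and Section 4 derives convergence and iteration bounds. Section 5 gives the lower bound for the box. Section 6 extends Theorems 1–4 to semidefinite constraints.

**Notation.** We write $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e=(1,\dots,1)^T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. When the iteration count $k$ is omitted, the subscript $+$ marks the next iterate. The letter $C$ denotes positive constants that may change from line to line.

## 2 Primal-dual interior point method

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\ x\ge0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are continuously differentiable. Let $A(x)$ be the Jacobian of $g$. Following [17], fix a finite $\rho>0$ and a number $\bar\rho\in[\rho,\infty]$, and define

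$$F_P(x)=f(x)+\rho\|g(x)\|_1,\qquad F(x)=F(x;\mu)=F_P(x)-\mu\sum_{i=1}^n\log x_i .$$

For $s,y\in\mathbf R^m$ put $E(s,y)_i=|s_i|+y_is_i/\bar\rho$. The residual at $w=(x,y,z)$ is

$$r(w,\mu)=\begin{pmatrix}\nabla f(x)-A(x)^Ty-z\\ E(g(x),y)\\ XZe-\mu e\end{pmatrix}. \tag{2}$$

A *barrier KKT point* is a zero of $r$ with $x,z>0$ and $\|y\|_\infty\le\bar\rho$. If $\|y\|_\infty<\bar\rho$, the second block vanishes exactly when $g(x)=0$. In general these are the optimality conditions of the penalized barrier problem, and $x$ may be infeasible.

Given a symmetric matrix $G$, put $H=G+X^{-1}Z$. With $\tilde y=y+\Delta y$ and $\tilde z=z+\Delta z$, the direction of [17] solves

$$\begin{aligned}&G\Delta x+\nabla f-A^T\tilde y-\tilde z=0,\\ &E(g+A\Delta x,\tilde y)=0,\qquad\|\tilde y\|_\infty\le\bar\rho,\\ &Z\Delta x+X\Delta z=\mu e-XZe.\end{aligned} \tag{3}$$

For $\bar\rho=\infty$ this is the usual Newton system. For finite $\bar\rho$ it is the optimality system of an $l_1$ penalized quadratic subproblem of Fletcher's type [5]. The following assumption is in force throughout.

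**Assumption A.** We have $\|y_0\|_\infty\le\rho$, and every iteration uses a solution of (3) with $\|\tilde y_k\|_\infty\le\rho$.

The bound on $\tilde y_k$ is Assumption G(5) of [17]. It is automatic if $\rho=\bar\rho$ and $H_k\succ0$. Some such assumption is needed when $\bar\rho=\infty$, in view of the example of Wächter and Biegler [14]. In Theorems 1, 4 and 5 we also allow $\rho=\bar\rho=\infty$ if $g$ is affine and $g(x_0)=0$, with the convention $\infty\cdot0=0$. The iterates then stay feasible, and Assumption A again holds whenever $H_k\succ0$.

We record three elementary facts. First,

$$E(s,y)=0,\ \ \|y\|_\infty\le\rho\quad\Longrightarrow\quad\rho\|s\|_1+y^Ts=0. \tag{4}$$

Second, define the predicted change

$$\Delta F_l=(\nabla f-\mu X^{-1}e)^T\Delta x+\rho\|g+A\Delta x\|_1-\rho\|g\|_1 .$$

As in [17, Lemma 4], relations (3) and (4) give

$$\Delta F_l=-\Delta x^TH\Delta x-(\rho\|g\|_1+\tilde y^Tg)\le-\Delta x^TH\Delta x. \tag{5}$$

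Third, put $P=\mathrm{diag}(\Delta x_i/x_i)$, and let $0\le\alpha\le1$ and $\alpha\|P\|<1$. If $\nabla f-A^Ty$ is $L$-Lipschitz on $[x,x+\alpha\Delta x]$ for all $\|y\|_\infty\le\rho$, then

$$F(x+\alpha\Delta x)-F(x)\le\alpha\Delta F_l+\frac{\alpha^2}{2}L\|\Delta x\|^2+\frac{\alpha^2\mu\|P\|_F^2}{2(1-\alpha\|P\|)}. \tag{6}$$

This follows from $F_P=\max_{\|y\|_\infty\le\rho}(f-y^Tg)$, the convexity of $\|\cdot\|_1$, and the inequality $p-\log(1+p)\le p^2/(2(1-|p|))$. If $f$ is quadratic with Hessian $G$ and $g$ is affine, (6) holds with $\Delta x^TG\Delta x$ in place of $L\|\Delta x\|^2$.

The method without the box is as follows.

**Algorithm FB**

**Step 0.** (Initialize) Choose $w_0$ with $x_0,z_0>0$, numbers $\mu,\varepsilon'>0$, and $\gamma,\beta,\varepsilon_0\in(0,1)$.

**Step 1.** (Termination) Stop if $\|r(w,\mu)\|\le\varepsilon'$.

**Step 2.** (Direction) Solve (3).

**Step 3.** (Step sizes) Let $\bar\alpha_x$ and $\bar\alpha_z$ be the largest numbers in $(0,1]$ such that

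$$x+\bar\alpha_x\Delta x\ge(1-\gamma)x,\qquad z+\bar\alpha_z\Delta z\ge(1-\gamma)z .$$

Choose $\bar\alpha\in[\min\{\bar\alpha_x,\bar\alpha_z\},\bar\alpha_x]$. Let $\alpha_x$ be the first of $\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$ for which

$$F(x+\alpha_x\Delta x)-F(x)\le\varepsilon_0\alpha_x\Delta F_l. \tag{7}$$

Choose $\alpha_z\in[\min\{\alpha_x,\bar\alpha_z\},\bar\alpha_z]$.

**Step 4.** (Update) Set $w_+=(x+\alpha_x\Delta x,\ y+\alpha_z\Delta y,\ z+\alpha_z\Delta z)$ and return to Step 1. □

Step 3 includes separate step sizes ($\bar\alpha=\bar\alpha_x$, $\alpha_z=\bar\alpha_z$) and a common step size ($\bar\alpha=\min\{\bar\alpha_x,\bar\alpha_z\}$, $\alpha_z=\alpha_x$). By Assumption A, $\|y_k\|_\infty\le\rho$ for all $k$.

**Algorithm IP.** Fix $M_c>0$, $M_0>1$, $\vartheta\in[1/M_0,1)$ and $0<\varepsilon\le\mu_0$. For $j=0,1,\dots$, run Algorithm FB from the current point with $\mu=\mu_j$ and $\varepsilon'=M_c\mu_j$. Stop if $\mu_j\le\varepsilon$. Otherwise choose $\mu_{j+1}\in[\mu_j/M_0,\vartheta\mu_j]$. □

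The barrier update of [17] has this form. The number $J$ of updates is $O(1+\log(\mu_0/\varepsilon))$, and every $\mu_j$ is at least $\varepsilon/M_0$. The final point satisfies $\|r(w,0)\|_\infty\le(M_c+1)\varepsilon$.

## 3 Complementarity products

Put

$$V=XZ/\mu,\qquad\kappa=\max\{\|V\|,\|V^{-1}\|\}.$$

By the last equation of (3), a dual step of length $\theta$ changes $V$ into

$$W(\theta)=(1-\theta)V+\theta\left(I-\tfrac12(PV+VP)\right). \tag{8}$$

Write $W=W(\alpha_z)$. Then $V_+$ is similar to $(I+\alpha_xP)W$, and Step 3 ensures

$$I+\alpha_xP\succeq(1-\gamma)I,\qquad W\succeq(1-\gamma)V. \tag{9}$$

All these matrices are diagonal. We use only their symmetry, so that the proofs will also apply in Section 6.

**Assumption S.** There is a constant $\chi\ge1$ such that the following hold at every iteration.

1. $\mu\|V^{1/2}P\|_F^2\le-\chi\Delta F_l$.
2. If $0\le\alpha\le1$ and $\alpha\|P\|\le1/2$, then
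$$F(x+\alpha\Delta x)-F(x)\le\alpha\Delta F_l+\chi\alpha^2\left(|\Delta F_l|+\mu\|P\|_F^2\right).$$

Note that $\mu\|V^{1/2}P\|_F^2=\Delta x^TX^{-1}Z\Delta x$. In Section 4 we deduce Assumption S from (5) and (6), without any bound on $z$.

Fix $\nu\in(0,\gamma/3]$. Unless stated otherwise, constants in this section depend only on $\gamma,\beta,\varepsilon_0,\chi,\nu$. Define

$$a=\max\{1+\nu,\|V^{-1}\|\},\qquad b=\max\{1+\nu,\kappa\},$$

$$d=(\chi|\Delta F_l|/\mu)^{1/2},\qquad t=d/\sqrt a,\qquad\delta=\alpha_xd^2 .$$

Thus $\|V^{1/2}P\|_F\le d$ and $\|P\|_F\le\sqrt a\,d=at$. By (7),

$$\delta\le\frac{\chi}{\varepsilon_0\mu}\left(F(x)-F(x_+)\right). \tag{10}$$

For a unit vector $u$ and $v=u^TVu$, the Cauchy–Schwarz inequality gives $|u^TPVu|\le d\sqrt v$. Hence

$$\left|u^TW(\theta)u-(1-\theta)v-\theta\right|\le\theta d\sqrt v. \tag{11}$$

The argument rests on an alternative. Either $\delta$ is not small, and $F$ falls by a fixed multiple of $\mu$, or the error in (11) is negligible for the smallest products. In the second case a dual step of order $1/a$ already multiplies those products by a fixed factor greater than one.

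**Lemma 1** *Let Assumption S hold and put $c_1=\beta\gamma(1-\varepsilon_0)/(2\chi^2)$. Then*

$$\alpha_x\ge\frac{c_1}{a(1+t)},\qquad\delta\ge\frac{c_1t^2}{1+t}.$$

*If $\delta\le1$, then also $\alpha_z\ge\gamma\alpha_x/2$.*

*Proof.* Since $v\ge1/a$, we have $d\sqrt v\le atv$. So (11) gives $W(\theta)\succeq(1-\theta(1+at))V$. Together with $\|P\|\le at$, this shows that $\bar\alpha_x$ and $\bar\alpha_z$ are at least $\gamma/(a(1+t))$.

Since $\mu\|P\|_F^2\le a\chi|\Delta F_l|$, Assumption S implies (7) for every step not exceeding $(1-\varepsilon_0)/(2\chi^2a(1+t))$. This proves the first bound. The second follows from $\delta=\alpha_xat^2$.

Next, $1-d\sqrt v\ge-d^2v/4$. So (11) also gives $W(\theta)\succeq(1-\theta(1+d^2/4))V$. If $\delta\le1$, then

$$\bar\alpha_z\ge\frac{\gamma}{1+d^2/4}=\frac{\gamma\alpha_x}{\alpha_x+\delta/4}\ge\frac{\gamma\alpha_x}{2}.$$

The last claim now follows from Step 3. □

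**Lemma 2** *Under Assumption S, every iteration satisfies*

$$a_+\le a/(1-\gamma)^2,\qquad b_+\le C(1+\delta)^2b.$$

*Proof.* The first bound follows from (9) and

$$\lambda_{\min}(V_+)\ge\lambda_{\min}(I+\alpha_xP)\,\lambda_{\min}(W). \tag{12}$$

By (11), $W\preceq2V+(1+d^2)I$. Therefore $\|W\|\le(3+t^2)b$ and

$$\alpha_x^2\|W^{1/2}P\|^2\le\alpha_x^2\left(2d^2+(1+d^2)ad^2\right)\le2\delta+a\delta+a\delta^2 .$$

As $V_+$ is similar to $W+\alpha_xW^{1/2}PW^{1/2}$, we have

$$\|V_+\|\le\|W\|+\|W\|^{1/2}\alpha_x\|W^{1/2}P\| .$$

Lemma 1 gives $t\le1+2\delta/c_1$, and the second bound follows. □

**Lemma 3** *Under Assumption S, there are constants $\delta_*\in(0,1]$ and $\omega>1$ such that the following hold whenever $\delta\le\delta_*$.*

*(i) $a_+\le\max\{1+\nu,\ a/\omega\}$.*

*(ii) If $a=1+\nu$, then $d\le\nu$ and $b_+\le\max\{1+\nu,\ b/\omega\}$.*

*Proof.* Put $K=2/(1-\gamma)^2$, $c_2=\gamma\nu/16$ and $\xi=a\alpha_x$. By Lemma 1 we can choose $\delta_*$ so that $\delta\le\delta_*$ implies

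$$\sqrt K\,t\le\nu/4,\qquad t\le(1-\gamma)c_2,\qquad t\le c_1c_2/8 .$$

Then $t\le1$, $\xi\ge c_1/2$ and $\alpha_z\ge\gamma\xi/(2a)$.

(i) Let $u$ be a unit vector and $v=u^TVu$. If $v\ge K/a$, then (9) gives $u^TWu\ge2/((1-\gamma)a)$. If $v<K/a$, then $d\sqrt v\le\sqrt K\,t\le\nu/4$. Since $1-1/a\ge\nu/2$, in this case (11) gives

$$u^TWu\ge\frac{1-\alpha_z}{a}+\alpha_z\left(1-\frac\nu4\right)\ge\frac1a+\frac{\alpha_z\nu}{4}\ge\frac{1+2c_2\xi}{a}.$$

Now let $\lambda=\lambda_{\min}(I+\alpha_xP)$. We have $\lambda\ge1-\gamma$ and $1-\lambda\le\xi t$. Hence

$$\frac1\lambda=1+\frac{1-\lambda}{\lambda}\le1+\frac{\xi t}{1-\gamma}\le1+c_2\xi .$$

Using both lower bounds for $\lambda$ in (12), we obtain

$$a\,\lambda_{\min}(V_+)\ge\min\left\{2,\ \frac{1+2c_2\xi}{1+c_2\xi}\right\}\ge\frac{1+c_1c_2}{1+c_1c_2/2}>1 .$$

(ii) Here $a\le2$, so $d\le2t\le\nu$, $\|P\|\le2t$ and $\alpha_z\ge\gamma c_1/8$. By (11) and $1-1/b\ge\nu/2$,

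$$\|W\|\le(1-\alpha_z)b+\alpha_z+d\sqrt b\le(1-c_1c_2+2t)\,b .$$

Thus $\|V_+\|\le(1+2t)\|W\|\le(1-c_1c_2/2)\,b$. By (i), $a_+=1+\nu$. Both assertions therefore hold with $\omega$ close enough to one. □

We call an iteration *regular* if $\kappa\le1+\nu$ and $d\le\nu$, and *irregular* otherwise.

**Theorem 1** *Let Assumptions A and S hold. Among the first $N$ iterations of Algorithm FB, at most*

$$C\left(1+\log\kappa_0+\frac{F(x_0)-F(x_N)}{\mu}\right)$$

*are irregular, where $C$ depends only on $\gamma,\beta,\varepsilon_0,\chi,\nu$.*

*In any finite initial part of Algorithm IP, at most*

$$C\Big(1+J+\log\kappa_0+\sum_j\Delta_j/\mu_j\Big)$$

*iterations are irregular. Here $\Delta_j$ is the decrease of $F(\cdot\,;\mu_j)$ during run $j$, and $C$ also depends on $M_0$.*

*At a regular iteration, $\bar\alpha_x=\bar\alpha_z=1$, $\|P\|\le1/2$ and $\alpha_z\ge\alpha_x\ge c_1/4$.*

*Proof.* Define the nonnegative integers

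$$\hat a=\left\lceil\log_\omega\frac{a}{1+\nu}\right\rceil,\qquad\hat b=\left\lceil\log_\omega\frac{b}{1+\nu}\right\rceil .$$

By Lemma 2 there is a constant $C_1$ such that $\hat a_+\le\hat a+C_1$ and $\hat b_+\le\hat b+C_1(1+\delta)$. Put $\Psi=(2C_1+1)\hat a+\hat b$. There are four cases.

- If $\delta>\delta_*$, then $\Psi_+-\Psi\le C(1+\delta)$. This is at most $C\delta-1$ after enlarging $C$.
- If $\delta\le\delta_*$ and $\hat a>0$, then $\hat a_+\le\hat a-1$ by Lemma 3(i), while $\hat b_+\le\hat b+2C_1$. So $\Psi_+\le\Psi-1$.
- If $\delta\le\delta_*$ and $\hat a=0<\hat b$, then $\hat a_+=0$ and $\hat b_+\le\hat b-1$ by Lemma 3. So $\Psi_+\le\Psi-1$.
- If $\delta\le\delta_*$ and $\hat b=0$, then the iteration is regular and $\Psi_+=\Psi=0$, again by Lemma 3.

Thus $\Psi_+-\Psi\le C\delta$ always, and $\Psi_+-\Psi\le C\delta-1$ at irregular iterations. Summing, and using (10), $\Psi\ge0$ and $\Psi_0\le C(1+\log\kappa_0)$, gives the first bound.

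A barrier update multiplies $V$ by a number in $[1,M_0]$. It therefore increases $\Psi$ by at most $\lceil\log_\omega M_0\rceil$, which gives the second bound.

At a regular iteration, $\|P\|\le\sqrt2\,\nu\le\gamma/2$, so $\bar\alpha_x=1$. By (11) and $\nu\le\gamma/3$,

$$W(1)\succeq(1-\sqrt2\,\nu)I\succeq(1-\gamma)(1+\nu)I\succeq(1-\gamma)V,$$

so $\bar\alpha_z=1$. The remaining claim follows from Step 3 and Lemma 1. □

## 4 Global convergence and iteration bounds

We first recover Theorem 3 of [17] without the box. The rank condition of that paper is needed only to make (3) solvable when $\bar\rho=\infty$.

**Assumption G**

1. The functions $f$ and $g$ are twice continuously differentiable.
2. The level set $\{x>0: F(x)\le F(x_0)\}$ is compact.
3. The matrices $G_k$ are positive semidefinite and uniformly bounded.

**Theorem 2** *Let Assumptions A and G hold, and let Algorithm FB run without its termination test. Then $\{w_k\}$ is bounded, $r(w_k,\mu)\to0$, and every accumulation point is a barrier KKT point.*

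*Proof.* Let $\|x\|\le R$ on the level set. Let $L$ be a Lipschitz constant for all the maps $\nabla f-A^Ty$, $\|y\|_\infty\le\rho$, on the ball of radius $2R$. Since $\|\Delta x\|\le R\|P\|_F$, relations (5) and (6) give Assumption S with $\chi=1+LR^2/\mu$.

The values $F(x_k)$ are bounded below. So for each $\nu$, Theorem 1 shows that only finitely many iterations are irregular. Hence $V_k\to I$, $\Delta x_k\to0$, and $\alpha_{zk}\ge c_1/4$ for large $k$. The level set is bounded away from the boundary of the orthant, so $\{z_k\}$ is bounded.

Let $\varrho(w)$ be the sum of the norms of the first two blocks of (2). It is convex in $(y,z)$. It is also Lipschitz in $x$ on the ball, uniformly in $z$ and in $\|y\|_\infty\le\rho$. The map $E(\cdot,\tilde y)$ is 2-Lipschitz, so (3) gives

$$\varrho(x_k,\tilde y_k,\tilde z_k)\le\|G_k\Delta x_k\|+2\|A(x_k)\Delta x_k\|\to0 .$$

Consequently $\varrho(w_{k+1})\le(1-c_1/4)\varrho(w_k)+o(1)$, and $\varrho(w_k)\to0$. Together with $V_k\to I$ this proves the theorem. □

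For the iteration bounds we need one more estimate. If $\alpha_z=1$, then (8) gives

$$(I+\alpha_xP)W-I=(\alpha_x-1)P-\tfrac12\big(P(V-I)+(V-I)P\big)+\alpha_xP(W-I).$$

A symmetric matrix has the least Frobenius norm among the matrices similar to it. Hence

$$\|V_+-I\|_F\le\|P\|_F\big(1-\alpha_x+\|V-I\|+\|V\|\,\|P\|\big). \tag{13}$$

We write $\Delta=F(x_0)-\inf_{x>0}F(x)$, evaluated at $\mu_0$ in the case of Algorithm IP. The next assumption allows $G_k$ to be indefinite.

**Assumption L.** There are constants $L,\sigma>0$ with the following properties.

1. On a convex set containing all $x$ with $x_k/2\le x\le3x_k/2$ for some $k$, we have $\|A(x)\|\le L$, and $\nabla f-A^Ty$ is $L$-Lipschitz for all $\|y\|_\infty\le\rho$.
2. For all $k$, $\|G_k\|\le L$ and $H_k\succeq\sigma I$.

**Theorem 3** *Let Assumptions A and L hold, and let $\alpha_z=\bar\alpha_z$ at every iteration.*

*(i) If $\Delta<\infty$, Algorithm FB stops within*

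$$C\left(1+\log\kappa_0+\frac\Delta\mu+\frac{(1+\mu)\Delta}{\varepsilon'^2}\right)$$

*iterations, where $C$ depends only on $L,\sigma,\gamma,\beta,\varepsilon_0$.*

*(ii) Suppose that $\|X_k\|\le R$ throughout Algorithm IP, and that*

$$\Delta_*=F_P(x_0)-\inf_{x\ge0}F_P(x)+\mu_0\log\det(RX_0^{-1})$$

*is finite. Then the total number of iterations is at most*

$$C\left(1+\log\frac{\kappa_0\mu_0}{\varepsilon}+\frac{(1+\mu_0)\Delta_*}{\varepsilon^2}\right),$$

*where $C$ also depends on $M_c,M_0,\vartheta$.*

*Proof.* By (5), $|\Delta F_l|\ge\Delta x^TH\Delta x\ge\sigma\|\Delta x\|^2$. Also $\Delta x^TX^{-1}Z\Delta x\le\Delta x^TH\Delta x+L\|\Delta x\|^2$. With (6), this gives Assumption S with $\chi=1+L/\sigma$. Take $\nu=\gamma/3$.

At a regular iteration, $(y_+,z_+)=(\tilde y,\tilde z)$. By (3), the first two blocks of $r(w_+,\mu)$ have norms at most $2L\|\Delta x\|$ and $4L\|\Delta x\|$. By (13), the third has norm at most $2\mu\|P\|_F\le2\sqrt2\,\mu d$. Using (7) and $\alpha_x\ge c_1/4$, we obtain

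$$\|r(w_+,\mu)\|^2\le\left(\frac{20L^2}{\sigma}+8\chi\mu\right)|\Delta F_l|\le C(1+\mu)\big(F(x)-F(x_+)\big).$$

So each regular iteration that does not end the run decreases $F$ by at least $\varepsilon'^2/(C(1+\mu))$. Theorem 1 counts the irregular iterations, and (i) follows.

For (ii), consider $F(x;\mu)+n\mu\log R=F_P(x)+\mu\log\det(RX^{-1})$. At the iterates it is at least $\inf F_P$, and it does not increase when $\mu$ is reduced. Hence $\sum_j\Delta_j\le\Delta_*$. Add the counts of regular iterations over all runs, and use the second bound of Theorem 1 together with $\varepsilon/M_0\le\mu_j\le\mu_0$. □

**Theorem 4** *Let $f$ be convex quadratic or linear, and let $g$ be affine. Let $G_k=\nabla^2f$, $\varepsilon_0<1/2$ and $\Delta<\infty$, and let Assumption A hold.*

*(i) Algorithm FB stops within*

$$C\left(1+\log\kappa_0+\Delta/\mu\right)+\log_2\log_2(2+\mu/\varepsilon')$$

*iterations, where $C$ depends only on $\gamma,\beta,\varepsilon_0$.*

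*(ii) Suppose that the stopping test of each run in Algorithm IP also requires the first two blocks of (2) to vanish. Then the total number of iterations is at most*

$$C\big(\log\kappa_0+\Delta/\mu_0+n+n\log(\mu_0/\varepsilon)\big),$$

*where $C$ also depends on $M_c,M_0,\vartheta$.*

The extra requirement in (ii) is automatic for a linear program with $\bar\rho=\infty$ and a primal and dual feasible start.

*Proof.* By (5) and (6), Assumption S holds with $\chi=1$. Choose $\nu\le\min\{\gamma/3,1/20\}$ so small that $(1+\nu)/(2-4\nu)\le1-\varepsilon_0$.

At a regular iteration, $\|P\|_F\le2\nu$ and $\mu\|P\|_F^2\le(1+\nu)\Delta x^TX^{-1}Z\Delta x$. So (5) and (6) give

$$F(x+\Delta x)-F(x)\le\Delta F_l+\frac{1+\nu}{2-4\nu}\,\Delta x^TH\Delta x\le\varepsilon_0\Delta F_l .$$

Thus $\alpha_x=\alpha_z=1$, and the first two blocks of $r(w_+,\mu)$ vanish. Put $h=\|V-I\|_F$. By (13), $h_+\le10\nu^2$.

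(i) Suppose that the first two blocks vanish at $w$ and that $h\le10\nu^2$. Then $h\le\nu/2$, so $\kappa\le1+\nu$. By (4) and $\|y\|_\infty\le\rho$,

$$\Delta F_l\ge(\nabla f-A^Ty-\mu X^{-1}e)^T\Delta x=\mu\,\mathrm{tr}\big((V-I)P\big).$$

Hence $d^2\le h\|P\|_F\le\sqrt2\,hd$. It follows that $d\le\nu$ and $\|P\|_F\le2h$. The iteration is therefore regular, and (13) gives $h_+\le10h^2$.

So after the first regular iteration we have $\|r\|=\mu h$ and $10h\le1/4$, and each further iteration satisfies $10h_+\le(10h)^2$. Theorem 1 bounds the number of iterations before the first regular one, and (i) follows.

(ii) Take also $10\nu^2\le M_c$. Then a regular iteration ends its run, so there are at most $J+1$ regular iterations.

Let $w$ be the final point of run $j$. By convexity and (4), every $x'\ge0$ satisfies

$$F_P(x')\ge f(x')-y^Tg(x')\ge F_P(x)+z^T(x'-x)\ge F_P(x)-(n+M_c\sqrt n)\mu_j .$$

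Run 0 ends by Theorem 1, so $F_P$ is bounded below on the orthant. Add a constant to $f$ so that $\inf_{x\ge0}F_P=0$.

Then $F(x;\mu)/\mu\ge F(x;\mu_0)/\mu_0$ for $\mu\le\mu_0$. The quantity $F(x;\mu)/\mu$ falls by $\Delta_j/\mu_j$ during run $j$. At the following update it rises by at most $F_P(x)/\mu_{j+1}\le M_0(n+M_c\sqrt n)$. Hence

$$\sum_j\Delta_j/\mu_j\le\Delta/\mu_0+JM_0(n+M_c\sqrt n),$$

and Theorem 1 completes the proof. □

The terms $\log\kappa_0$ and $\Delta/\mu$ in (i) are sharp up to a constant factor. Take $n=1$, $m=0$, $f(x)=x$, $\mu=1$, $x_0=\exp(-D)$ and $z_0=\kappa_0\exp(D)$, where $D\ge0$. Then $\Delta\le D$. The first block of the residual is $1-z_k$, and $z_k\ge(1-\gamma)^kz_0$. So at least $(D+\log\kappa_0-\log(1+\varepsilon'))/|\log(1-\gamma)|$ iterations are needed.

## 5 Box constraints rule

Algorithm LS of [17] takes $\bar\alpha=\bar\alpha_x$ and differs from Algorithm FB only in the dual step. Given $M_L,M_U>1$, it takes the largest $\alpha_z\in[0,1]$ such that, for all $i$,

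$$\min\{\mu/M_L,\ (x_+)_iz_i\}\le(x_+)_i(z_i+\alpha_z\Delta z_i)\le\max\{M_U\mu,\ (x_+)_iz_i\}.$$

The *projected variant* [17, (48)] first sets $\Delta z_i=0$ whenever $(x_+)_iz_i$ is at an end of this interval and $\Delta z_i$ points outward.

Neither version guarantees the bound $\alpha_z\ge\gamma\alpha_x/2$ of Lemma 1. In the example below, two products near the edge of the box take turns blocking the dual step, and two very small products go uncorrected.

**Theorem 5** *Fix $\gamma,\beta,\varepsilon_0\in(0,1)$, $M_L,M_U>1$ and $\varepsilon'>0$, and let $\mu=1$, $G=0$ and $\bar\rho=\infty$. For either version of the box rule, there is a sequence of linear programs with $n=5$, $m=3$ and primal feasible starting points such that:*

*(i) $\Delta$ is bounded and $\kappa_0\to\infty$;*

*(ii) Algorithm LS takes at least $c_3\kappa_0$ iterations, for a constant $c_3>0$.*

*If $\varepsilon_0<1/2$, Algorithm FB takes $O(\log\kappa_0)$ iterations from the same starting points.*

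The iterates stay feasible, so $\rho$ has no influence on them. We take $\rho=\infty$.

*Proof.* Write $M=M_L$. Choose $c>0$ such that

$$0<\Gamma:=(1-\varepsilon_0)c^2-4M\varepsilon_0<4M(1/\beta-1). \tag{14}$$

For a large integer $l$ put $\zeta=\gamma\beta^l/(2-\gamma\beta^l)$, so that $\gamma\beta^l(1+\zeta)=2\zeta$. We minimize $(1+c)x_5$ over the nonnegative points of the plane

$$x(s,u)=\left(1+s,\ \ 1-s,\ \ 1+\tfrac12\zeta s-\zeta^3u,\ \ 1-\tfrac12\zeta s-\zeta^3u,\ \ 1-u\right),$$

starting at $x_0=x(\zeta,0)$. On this plane $F$ equals

$$\phi(s,u)=-\log(1-s^2)-\log\left((1-\zeta^3u)^2-\tfrac14\zeta^2s^2\right)+(1+c)(1-u)-\log(1-u).$$

For small $\zeta$, the inequality $-\log(1-p)\ge p$ and $u<1$ give $\phi\ge1+c-(c-2\zeta^3)u\ge1$. Also $\phi(\zeta,0)=1+c+O(\zeta^2)$. So $\Delta\le c+1$.

Put $z^\circ=(\zeta^2/(4M),\ \zeta^2/(4M),\ 1/M,\ 1/M,\ 1)$. Call an iterate *good* if

$$s=\pm\zeta,\qquad0\le u\le\eta,\qquad|z_i/z_i^\circ-1|\le\eta\quad(i=1,\dots,5).$$

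Below, $o(1)$ denotes a quantity that tends to zero as $(\eta,\zeta)\to0$, uniformly over good iterates. We fix a small $\eta>0$ and then take $\zeta$ sufficiently small. A good starting point has $\kappa_0=(4M+o(1))\zeta^{-2}$.

*The direction.* Consider a good iterate. By symmetry, assume $s=\zeta$. The vector $(\Delta s,\Delta u)$ solves the restriction of the Newton system to the plane:

$$\begin{pmatrix}(1/M+o(1))\zeta^2&O(\zeta^4)\\O(\zeta^4)&1+o(1)\end{pmatrix}\begin{pmatrix}\Delta s\\\Delta u\end{pmatrix}=-\nabla\phi=\begin{pmatrix}-(2+o(1))\zeta\\c+o(1)\end{pmatrix}.$$

Hence

$$\Delta s=-(2M+o(1))/\zeta,\qquad\Delta u=c+o(1),\qquad\Delta F_l=-(4M+c^2)+o(1).$$

The ratios $q_i=\Delta z_i/z_i=1/(x_iz_i)-1-\Delta x_i/x_i$ satisfy

$$q_1,q_2=\frac{4M+o(1)}{\zeta^2},\quad q_3=2M-1+o(1),\quad q_4=-1+o(1),\quad q_5=c+o(1). \tag{15}$$

*The primal step.* The first component limits the step, so $\bar\alpha_x=\gamma(1+\zeta)/|\Delta s|=O(\zeta)$. Put

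$$\alpha^*=\beta^l\bar\alpha_x=2\zeta/|\Delta s|=(1/M+o(1))\zeta^2 .$$

A trial step $\tau\alpha^*$ with $\tau\in\{\beta^{-l},\dots,\beta^{-1},1\}$ leads to $s'=(1-2\tau)\zeta$ and $u'=u+O(\zeta)$. The function $\phi$ depends on $s$ only through $s^2$, with derivative at least one in $s^2$. Thus

$$\phi(s',u')-\phi(s,u')\ge4\zeta^2\tau(\tau-1),$$

with equality at $\tau=1$. Also $\phi(s,u')-\phi(s,u)=-\tau\alpha^*(c^2+o(1))$. Therefore

$$\frac{\phi(s',u')-\phi(s,u)}{\tau\alpha^*}-\varepsilon_0\Delta F_l\ \ge\ (4M+o(1))(\tau-1)-\Gamma+o(1),$$

with equality at $\tau=1$. By (14), every trial with $\tau\ge1/\beta$ is rejected and $\tau=1$ is accepted. So

$$s_+=-s\ \text{ exactly},\qquad u_+=u+(c/M+o(1))\zeta^2. \tag{16}$$

Put $N=\lfloor\eta M/(2c\zeta^2)\rfloor$. By (16), the iterates $0,\dots,N$ are good provided that $z$ stays in the required range.

*The dual step.* Let $j=4$ if $s=\zeta$, and $j=3$ if $s=-\zeta$. Then $(x_+)_j=1+\zeta^2/2-\zeta^3u_+$.

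For $i\ne j$ we have $q_i>0$ and $(x_+)_iz_i\le1+o(1)<M_U$. These components are never projected, and by (15) they permit every step up to $\zeta^3$. The product with index $j$ reaches $1/M$ at the signed step

$$\theta=\frac1{|q_j|}\left(1-\frac{1}{M(x_+)_jz_j}\right).$$

If $\theta\le0$, the unprojected rule gives $\alpha_z=0$. If $0<\theta\le\zeta^3$, both rules give $\alpha_z=\theta$, and no component is projected.

*The unprojected rule.* Take $z_0=z^\circ$, except that $(z_0)_3=(z_0)_4=1/(M(1+\zeta^2))$. Then $\theta<0$ at every good iterate with $z=z_0$. So $z_k=z_0$, and the iterate is good, for all $k\le N$.

*The projected rule.* Take $z_0=z^\circ$, except that $(z_0)_3=1/(M(x_0)_3)$ and $(z_0)_4$ is a parameter in $[1/(M(1+\zeta^2)),\,1/M]$. Put

$$\Theta=\frac{2c\,\zeta^5}{M(M-1)} .$$

Define an auxiliary sequence by taking the primal step (16) and the unprojected dual step of length $\theta_k$, for as long as $\theta_k\in[0,\Theta]$ and $k<N$. Each step multiplies each $z_i$ by $1+O(\zeta^3)$. The accumulated factor is $1+O(\zeta)$, so all these iterates are good. They depend continuously on the parameter.

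At iteration $k$, let $i$ be the index in $\{3,4\}$ other than $j$. Then $(x_k)_i(z_k)_i=1/M$. For $k=0$ this is the choice of $(z_0)_3$, and for $k>0$ it follows from the definition of $\theta_{k-1}$. By (15) and (16),

$$M(x_{k+2})_i(z_{k+1})_i=\big(1-(2c/M+o(1))\zeta^5\big)\big(1+(2M-1+o(1))\theta_k\big).$$

The index $i$ plays the role of $j$ at iteration $k+1$. Hence

$$\theta_{k+1}=(2M-1)\theta_k-(M-1)\Theta+o(1)\,\Theta. \tag{17}$$

In particular, $\theta_k=0$ implies $\theta_{k+1}<0$, and $\theta_k=\Theta$ implies $\theta_{k+1}>\Theta$.

At the left end of the parameter interval $\theta_0<0$. At the right end $\theta_0=(\frac12+o(1))\zeta^2>\Theta$. So some closed subinterval $I_0$ is mapped by $\theta_0$ onto $[0,\Theta]$. By (17) and the intermediate value theorem, there are closed intervals $I_0\supset I_1\supset\dots\supset I_N$ such that $\theta_k$ maps $I_k$ onto $[0,\Theta]$.

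Choose the parameter in $I_N$. Then $\theta_k>0$ for $k<N$, since $\theta_{k+1}\ge0$. So the auxiliary sequence is the one generated by Algorithm LS, and its iterates $0,\dots,N$ are good.

*The residual.* The vector $\partial x/\partial u$ lies in the null space of $A$ and has norm $1+o(1)$. At a good iterate, its inner product with the first block of (2) is $-c+o(1)$. So $\|r\|>c/2$. If $\varepsilon'\le c/2$, the algorithm therefore takes at least $N\ge\eta\kappa_0/(16c)$ iterations.

For larger $\varepsilon'$, change the units of the variables by $x\mapsto x/K$, $z\mapsto Kz$ with a large constant $K$. This leaves the step sizes, $\kappa_0$ and $\Delta$ unchanged, and multiplies the lower bound for $\|r\|$ by $K$. The statement about Algorithm FB is Theorem 4(i). □

The parameter values used in [17] satisfy (14) with $c=1$. For the unprojected rule and rational parameters, the data and the starting point have $O(l)$ bits, while $\kappa_0\ge\beta^{-2l}$. The iteration count is then exponential in the input length. For the projected rule the starting point is finely tuned, and we claim only the bound in terms of $\kappa_0$.

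## 6 Semidefinite constraints

Let the variables $x$ and $z$ now be symmetric $n\times n$ matrices $X$ and $Z$. We use the trace inner product and the semidefinite order, and the barrier is $-\mu\log\det X$. Replace the last equation of (3) by

$$\Delta Z=\mu X^{-1}-Z-\mathcal K(\Delta X),\qquad\mathcal K(D)=\tfrac12\left(X^{-1}DZ+ZDX^{-1}\right).$$

This is a direction of HKM type [13], used in [18] with a primal-dual merit function. Put

$$H=G+\mathcal K,\qquad V=X^{1/2}ZX^{1/2}/\mu,\qquad P=X^{-1/2}\Delta X\,X^{-1/2},$$

and take $\mu(V-I)$ as the third block of (2). The Euclidean norms of variables, steps and residuals become Frobenius norms.

**Theorem 6** *With these replacements in their statements and assumptions, Theorems 1–4 hold for the problem of minimizing $f(X)$ subject to $g(X)=0$, $X\succeq0$.*

*Proof.* The operator $\mathcal K$ is self-adjoint, and direct multiplication gives

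$$\langle\Delta X,\mathcal K(\Delta X)\rangle=\mu\|V^{1/2}P\|_F^2,\qquad X^{1/2}(Z+\theta\Delta Z)X^{1/2}=\mu W(\theta),$$

$$X_+Z_+=\mu X^{1/2}(I+\alpha_xP)\,W\,X^{-1/2}.$$

So (5), (8) and (9) hold, and $V_+$ is similar to $(I+\alpha_xP)W$. The two rules defining $\bar\alpha_x$ and $\bar\alpha_z$ have the same form in terms of $P$ and $W(\theta)$ as before.

A primal step of length $\alpha$ changes the barrier by $-\mu\log\det(I+\alpha P)$. Applying the scalar inequality to the eigenvalues of $P$ gives (6).

Section 3 and inequality (13) did not use commutativity. The remaining facts used in Section 4 are

$$\|\Delta X\|_F\le\|X\|\,\|P\|_F,\qquad\langle Z-\mu X^{-1},\Delta X\rangle=\mu\,\mathrm{tr}((V-I)P),\qquad\langle X,Z\rangle=\mu\,\mathrm{tr}\,V,$$

together with $\langle X',Z\rangle\ge0$ for $X'\succeq0$, and $X/2\preceq X+\alpha\Delta X\preceq3X/2$ for $\alpha\|P\|\le1/2$. All of these hold for symmetric matrices. □
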